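# Clustering-Based LQR: One Cluster per Well-Separated Mode, and a Rate-Distortion Law without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering-based controller measures one weighted average per cluster and broadcasts one signal per cluster. We give upper and lower bounds, independent of the network size, on the number of clusters it needs. First, suppose that the input weight is diagonal, that the optimal LQR loop has $\kappa$ dominant modes, and that its remaining dynamics have normalized gain at most a small constant times $1/\kappa$. Then a static controller with exactly $\kappa$ state clusters and $\kappa$ input clusters is stabilizing, and its cost on the dominant modes is $O(\kappa)$ times the optimum. In the worst case neither the count nor the order of this factor can be improved. The key step shows that every $\kappa$-dimensional subspace of $\mathbb R^n$ can be measured by $\kappa$ disjointly supported unit vectors with smallest singular value of order at least $\kappa^{-1/2}$. Second, for every stabilizable plant with a positive definite state weight, we bound the number of clusters needed for near-optimal cost by a product over the eigenvalues of the Riccati solution. For fully actuated networks with a large state weight, a similar product gives the worst-case number of clusters with which control inversion stabilizes, up to polynomial and logarithmic factors. The upper bounds are existence results.

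## I. Introduction

The linear quadratic regulator (LQR) of an $n$-state network generally couples every actuator to every state. Xue and Chakrabortty [1] proposed a two-layer alternative called *control inversion*. The states are grouped into $r$ weighted clusters, and $r$ coordinators exchange only cluster averages. Their design extracts $\kappa$ dominant closed-loop modes and clusters them by weighted k-means. Its benefits depend on $r$ being small, and their scalability experiments use $r=\kappa$. The guarantees in [1] and its sequel [2], however, are stated in terms of the residual of a given clustering. They do not say whether a good clustering with $r$ clusters exists, or even a stabilizing one.

In this paper we answer that question in two regimes.

1. *The fewest possible clusters.* If $\kappa$ modes dominate in the sense of Assumption III.3 and the input weight is diagonal, exactly $\kappa$ clusters of states and of inputs give stability. The worst-case cost ratio on those modes is $\Theta(\kappa)$, regardless of $n$ and of how well the modes can be controlled (Theorem III.4).
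2. *Prescribed accuracy.* Without separation, the logarithm of the worst-case number of clusters is a Gaussian rate-distortion function, up to lower-order terms (Theorem IV.1). This gives an a priori stability and cost guarantee for every stabilizable plant with $Q\succ0$ (Theorem IV.2).

Both regimes apply to control inversion itself when $B=R=I$ and $Q$ is large. Consider a symmetric network with unstable rates $a_1\ge\dots\ge a_\kappa$ whose other modes decay at rate at least $b$. Then $\kappa$ clusters always suffice once $b/a_1$ exceeds a threshold of order $\kappa$. For arbitrary $b$, the worst-case count is about $\prod_{i\ge2}(1+a_i/b)^{1/2}$ (Theorem V.1).

Earlier error bounds for clustering, such as [3], also take the partition as given. Broadcast structures are known to be optimal for certain homogeneous agents [4], [5]. The closest mathematical problem is the selection of $\kappa$ rows from an $n\times\kappa$ matrix with orthonormal columns. Maximum volume gives a squared smallest singular value of at least $1/(\kappa(n-\kappa)+1)$, and Goreinov, Tyrtyshnikov and Zamarashkin conjectured $1/n$ [6]. The conjecture is proved for $\kappa=2$ [7] and reported open in general [8]. We show that replacing rows by disjoint weighted clusters gives order $1/\kappa$, with no dependence on $n$ and no oversampling. The proof builds on interlacing polynomials and barrier functions [9]–[11]. Its new element is a multivariate barrier argument inside a spectral gap, where the usual convexity is unavailable.

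Approximation of a subspace by a number of disjoint vectors independent of $n$ goes back to [12]. Random coding and the extremal role of Gaussian sources are classical [13], [14]. Theorem IV.1 is a one-shot version of these ideas for arbitrary matrices, in the semidefinite order.

Section II formulates the problem. Sections III and IV present the two designs, and Section V applies them to control inversion. Section VI gives examples and Section VII concludes. The longer proofs are in the Appendix.

**Notation.** The extreme singular values are $\bar\sigma$ and $\underline\sigma$, and $\underline\lambda$ is the smallest eigenvalue. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm of a signal. A *frame* is a matrix with orthonormal columns. All constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

Consider the plant and cost
$$\dot x=Ax+Bu+B_dd,\qquad J(x_0)=\int_0^\infty (x^TQx+u^TRu)\,dt,$$
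where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $J$ is evaluated with $d=0$. We assume $Q\succeq0$, $R\succ0$, $(A,B)$ stabilizable and $(Q^{1/2},A)$ detectable. Put $G=BR^{-1}B^T$, and let $X$ be the stabilizing solution of
$$A^TX+XA+Q-XGX=0. \tag{1}$$
The optimal gain is $K=R^{-1}B^TX$, with trajectory $(x^*,u^*)$ and cost $J^*(x_0)=x_0^TXx_0$. Every square-integrable trajectory from $x_0$ satisfies the standard identities
$$J-J^*=\|R^{1/2}(u+Kx)\|^2=\|Q^{1/2}(x-x^*)\|^2+\|R^{1/2}(u-u^*)\|^2. \tag{2}$$

### A. Clustered Controllers

**Definition II.1** ([1]). Let $\mathcal I_1,\dots,\mathcal I_r$ partition $\{1,\dots,n\}$, and let $w\in\mathbb R^n$ have $w_{\mathcal I_i}\ne0$ for each $i$. The *clustering projection* $P\in\mathbb R^{r\times n}$ has entries $P_{ij}=w_j/|w_{\mathcal I_i}|$ for $j\in\mathcal I_i$, and zero otherwise. We write $\Pi=P^TP$.

Individual weights may be negative or zero. The controllers of [1] have the form
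$$u=-R^{-1}B^TP^T\tilde XPx,\qquad \tilde X=\tilde X^T. \tag{3}$$
*Control inversion* takes $\tilde X$ to be the stabilizing solution of (1) with $A,Q,G$ replaced by $PAP^T,PQP^T,PGP^T$. We also use controllers with separate clusterings of the inputs and the states,
$$u=-P_u^T\tilde KP_xx. \tag{4}$$
The cost of either controller is denoted by $\hat J$.

### B. Problem Statement

**Main problem:** Find how many clusters are needed for stability, and for a given ratio $\hat J/J^*$, when both the partition and the weights are designed.

**Solution strategy:** We reduce each question to the size of $U^T\Pi U$ for a suitable frame $U$. Section III keeps this matrix away from singularity with as few clusters as its rank allows. Section IV brings it within a prescribed distance of the identity.

## III. Design I: One Cluster per Mode

### A. Construction of the Projection

Throughout, $\rho:=1632\kappa$. The constant has not been optimized.

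**Theorem III.1.**

(a) For every frame $U\in\mathbb R^{n\times\kappa}$ there is a clustering projection with exactly $\kappa$ clusters such that $\underline\sigma(PU)^2\ge1/\rho$.

(b) If $n=\kappa+1$ and $U$ spans $\mathbf 1^\perp$, every clustering with at most $\kappa$ clusters has $\underline\lambda(U^T\Pi U)\le2/(\kappa+1)$.

The projection in (a) comes from the following construction, in which $y_j^T$ is the $j$th row of $U$.

> **Algorithm 1: Seeds and attachments**
>
> 1. Put $\mu=1/(96\kappa)$. Choose a set $\mathcal J$ of $\kappa$ indices maximizing $\det(\mu I+\sum_{j\in\mathcal J}y_jy_j^T)$. Place these seeds in distinct clusters, each with weight one.
> 2. Let $S_0$ have columns $y_j$, $j\in\mathcal J$. Write $S_0=O\Sigma^{1/2}$ with $O$ orthogonal and $\Sigma=S_0^TS_0$. Put $H=\mu(\mu I+\Sigma)^{-1}$ and $z_j=HO^Ty_j$.
> 3. Assign each $j\notin\mathcal J$ to a cluster $i(j)$, with weight $\kappa\sqrt\mu\,z_{j,i(j)}$.

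If the $i(j)$ are uniformly random, the attached nodes lift the small singular values of $S_0$ on average. The fluctuation can be much larger in norm than the singular values being repaired, so a norm perturbation bound does not suffice. The next lemma needs the fluctuation to be small only after weighting by the inverse of the mean.

**Lemma III.2.** Let $y_1,\dots,y_N\in\mathbb R^\kappa$ satisfy $\sum_jy_jy_j^T\preceq I$. Let $T$ be invertible with $\bar\sigma(T)\le1$, and let $0<\mu\le1$. Let $\xi_j$ be independent, centered, finitely supported random vectors with covariances $C_j$. Put $\alpha_j=|Ty_j|^2+\mu$ and $\beta=1/24$, and suppose that
$$4\bar\sigma(C_j)\le\beta,\qquad \operatorname{tr}(T^TC_jT)\le\beta,\qquad \sum_j\alpha_jC_j\preceq\beta I. \tag{5}$$
Then, for some outcome, $S=T^{-1}+\sum_jy_j\xi_j^T$ satisfies
$$16\,S^TS\succ I+4\mu\sum_j\xi_j\xi_j^T .$$

The lemma shows that a successful assignment exists in Step 3. We do not give a polynomial-time method for finding it.

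### B. Closed-Loop Performance

In this subsection $R=I$. A diagonal $R$ reduces to this case by rescaling the inputs, which only changes the cluster weights. Let $h(s)=(sI-A+BK)^{-1}B$.

**Assumption III.3.** There are frames $V\in\mathbb R^{n\times\kappa}$ and $U\in\mathbb R^{m\times\kappa}$ such that
$$\delta:=\bar\sigma(K)\max\big\{\|(I-VV^T)h\|_{\mathcal H_\infty},\ \|h(I-UU^T)\|_{\mathcal H_\infty}\big\}\le\frac1{8\rho}.$$

This is a quantitative form of the dominant-mode hypothesis in [1]. For $\kappa\le m$, it holds whenever a truncation $h_\kappa$ of $h$ to $\kappa$ modes satisfies $\bar\sigma(K)\|h-h_\kappa\|_{\mathcal H_\infty}\le1/(8\rho)$. In that case $V$ spans the dominant invariant subspace, and the range of $U$ contains the row space of the input matrix of $h_\kappa$.

Apply Theorem III.1 to $U$ and $V$ to obtain $P_u$ and $P_x$, and set
$$\tilde K=(U^TP_u^T)^{-1}\,U^TKV\,(P_xV)^{-1}\in\mathbb R^{\kappa\times\kappa}. \tag{6}$$

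**Theorem III.4.**

(a) Under Assumption III.3, the controller (4), (6) is stabilizing. For every $x_0$,
$$\hat J\le J^*+\big(2\sqrt{\rho J^*}+6\rho f\big)^2,\qquad f:=\bar\sigma(K)\,\|(I-VV^T)x^*\|.$$
In particular, if the range of $V$ is invariant under $A-BK$, then $\hat J\le(1+4\rho)J^*$ for every $x_0$ in that range.

(b) For each $\kappa$ there is a plant satisfying Assumption III.3, with the range of $V$ invariant, that cannot be stabilized with fewer than $\kappa$ input clusters. For every choice of $\kappa$ input clusters, some $x_0\ne0$ in the range of $V$ has $J\ge0.4(\kappa+1)J^*$ for all inputs of the form $u=P_u^Tv(t)$.

When $B=I$ and $U=V$, one can take $P_u=P_x$, and the controller has exactly the form (3).

*Proof.* (a) Define the idempotent matrices
$$\Omega_u=P_u^T(U^TP_u^T)^{-1}U^T,\qquad \Omega_x=V(P_xV)^{-1}P_x .$$
Both have norm at most $\sqrt\rho$. So do $I-\Omega_u$ and $I-\Omega_x$, since $\bar\sigma(I-\Omega)\le\bar\sigma(\Omega)$ for a nonzero idempotent $\Omega$. The controller is $u=-\Omega_uK\Omega_xx$, so
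$$e:=u+Kx=(I-\Omega_u)Kx+\Omega_uK(I-\Omega_x)x,\qquad x=x^*+he .$$
Take norms on a finite time interval, and put $q=\bar\sigma(K)\|(I-VV^T)x\|$. Since $(I-\Omega_x)V=0$ and $U^T\Omega_u=U^T$,
$$\|e\|\le\sqrt\rho\,\|Kx\|+\rho q,\qquad \|U^Te\|\le\sqrt\rho\,q .$$
Kalman's return difference inequality gives $\|I-Kh\|_{\mathcal H_\infty}\le1$, so $\|Kh\|_{\mathcal H_\infty}\le2$. By causality,
$$\|Kx\|\le\sqrt{J^*}+2\|U^Te\|+\delta\|e\|,\qquad q\le f+\delta\|e\| .$$
Combining these gives $\|e\|\le\sqrt{\rho J^*}+3\rho f+4\rho\delta\|e\|$, where $4\rho\delta\le1/2$. Hence $e$ and $x$ are square-integrable for every $x_0$, which proves stability. The cost bound follows from (2).

(b) Take $U=V$ from Theorem III.1(b), $B=R=Q=I$, and $A=UU^T-b(I-UU^T)$. Then $\delta=(1+\sqrt2)/\sqrt{1+b^2}$, so the assumption holds for large $b$. A unit vector $x_0$ in the range of $U$ has $J^*=1+\sqrt2$.

The signal $z=x_0^Tx$ obeys $\dot z=z+x_0^Tu$. Finite cost therefore requires
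$$1=-\int_0^\infty e^{-t}x_0^Tu\,dt\le|P_ux_0|\,\|u\|/\sqrt2 .$$
With fewer than $\kappa$ clusters we can choose $P_ux_0=0$, which makes this impossible. With $\kappa$ clusters we can choose $|P_ux_0|^2\le2/(\kappa+1)$, which gives $\|u\|^2\ge\kappa+1$. ∎

## IV. Design II: Prescribed Accuracy

We now allow more clusters and prescribe the residual in each direction.

**Theorem IV.1.** Let $\kappa\ge2$ and $D=\operatorname{diag}(d_1,\dots,d_\kappa)$, with $0<d_1\le\dots\le d_\kappa\le1$. Put
$$\Delta=\prod_{i=2}^\kappa d_i^{-1/2},\qquad \ell=\ln(2\kappa/d_1).$$

(a) For every frame $U\in\mathbb R^{n\times\kappa}$, some clustering with $O(\kappa^4\ell^3\Delta)$ clusters satisfies $U^T(I-\Pi)U\preceq D$.

(b) Let $U$ be a uniformly random frame. With probability tending to one as $n\to\infty$, every clustering with $\operatorname{tr}[D^{-1}U^T(I-\Pi)U]\le\kappa$ has at least $\Delta/(2\sqrt\kappa)$ clusters.

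The quantity $\ln\Delta$ is the rate needed to describe $\kappa-1$ independent standard Gaussians with errors $d_2,\dots,d_\kappa$. The weight of a node carries the remaining coordinate, which is why $d_1$ enters only through $\ell$.

To apply this to LQR, suppose $Q\succ0$. Let $\chi_1\ge\chi_2\ge\cdots$ be the eigenvalues of $\bar X:=\sqrt{\bar\sigma(G)/\underline\sigma(Q)}\,X$.

**Theorem IV.2.** Let $Q\succ0$ and $0<\epsilon<1/2$. Suppose that exactly $\kappa\ge2$ of the $\chi_i$ exceed $\epsilon$, and put $\Delta_\epsilon=\prod_{i=2}^\kappa(\chi_i/\epsilon)$.

(a) There is a clustering with $O\big(\kappa^4\ln^3(2\kappa\chi_1/\epsilon)\,\Delta_\epsilon\big)$ clusters for which (3), with $\tilde X=PXP^T$, is stabilizing and satisfies $\hat J\le J^*/(1-4\epsilon^2)$ for all $x_0$.

(b) For any prescribed $1\ge\chi_1\ge\dots\ge\chi_\kappa>\epsilon$, there is a plant with these values and $B=R=Q=I$ with the following property. If inputs of the form $u=P^Tv(t)$ achieve $J\le(1+\epsilon^2/2)J^*$ for all $x_0$, then $r\ge\Delta_\epsilon/(2\sqrt\kappa)$.

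*Proof.* In both parts put $d_i=\epsilon^2/\chi_i^2$.

(a) Let $U$ hold the leading $\kappa$ eigenvectors of $X$, and take $P$ from Theorem IV.1(a). Since $\bar X^2\preceq\epsilon^2(UD^{-1}U^T+I)$, we have $\bar\sigma((I-\Pi)\bar X)^2\le2\epsilon^2$.

Put $\hat X=\Pi X\Pi$ and $E=X-\hat X=(I-\Pi)X+\Pi X(I-\Pi)$. The two terms have orthogonal ranges, so $EGE\preceq4\epsilon^2Q$. By (1),
$$(A-G\hat X)^TX+X(A-G\hat X)=EGE-Q-\hat XG\hat X\preceq-(1-4\epsilon^2)(Q+\hat XG\hat X).$$
This proves stability, and integration gives the cost bound.

(b) Take $U$ from Theorem IV.1(b), and put
$$X=U\operatorname{diag}(\chi_i)U^T+\epsilon(I-UU^T),\qquad A=(X-X^{-1})/2 .$$
Then $X$ is the stabilizing solution of (1). Starting from the $i$th column $U_i$, we have $J^*=\chi_i$. By (2),
$$\frac{\epsilon^2}2\chi_i\ge\|(I-\Pi)u^*\|^2=\frac{\chi_i^2}{\chi_i+\chi_i^{-1}}\,|(I-\Pi)U_i|^2 .$$
Since $\chi_i\le1$, this gives $|(I-\Pi)U_i|^2\le d_i$, and Theorem IV.1(b) applies. ∎

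**Remark 1.** Let $g$ and $\hat g$ be the optimal and clustered transfer matrices from $d$ to $x$. By (2), part (a) bounds the model matching error studied in [1], for every $B_d$:
$$\|Q^{1/2}(g-\hat g)\|_{\mathcal H_2}^2\le\frac{4\epsilon^2}{1-4\epsilon^2}\operatorname{tr}(B_d^TXB_d).$$
Part (a) compresses $X$ and does not solve the reduced Riccati equation. Part (b) holds for any choice of $\tilde X$.

## V. Stabilization by Control Inversion

Let $B=R=I$. Fix $\kappa\ge2$, $a_1\ge\dots\ge a_\kappa\ge0$ and $b>0$. Let $\mathcal A$ be the set of matrices $A$, of any size $n\ge\kappa$, such that the $i$th largest eigenvalue of $A_s=(A+A^T)/2$ is at most $a_i$ for $i\le\kappa$ and at most $-b$ for $i>\kappa$.

Let $r^*$ be the least $r$ with the following property. Every $A\in\mathcal A$ has a clustering with at most $r$ clusters for which control inversion is stabilizing whenever $\underline\sigma(Q)$ is large enough.

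**Theorem V.1.**

(a) If $b\ge\rho a_1$, then $r^*=\kappa$. If $b\le(\kappa-1)a_\kappa/2$, then $r^*>\kappa$.

(b) For every $b>0$,
$$\frac1{2\sqrt\kappa}\ \le\ \frac{r^*}{\prod_{i=2}^\kappa(1+a_i/b)^{1/2}}\ \le\ O\big(\kappa^4\ln^3(2\kappa(1+a_1/b))\big).$$

The lower bounds hold for all controllers of the form (3).

*Proof.* *Upper bounds.* It suffices to make $A_s$ negative definite on $\ker P$. Indeed, in that case $A_s-\gamma\Pi\prec0$ for large $\gamma$. Evaluating the reduced Riccati equation on a lowest eigenvector of $\tilde X$ gives $\underline\lambda(\tilde X)\ge\underline\sigma(Q)^{1/2}-\bar\sigma(A)$. Hence $A-P^T\tilde XP$ has a negative definite symmetric part when $Q$ is large.

Let $U$ hold the leading $\kappa$ eigenvectors of $A_s$. Then
$$A_s\preceq U\operatorname{diag}(a_i+b)U^T-bI. \tag{7}$$
The right side is negative definite on $\ker P$ if and only if
$$U^T(I-\Pi)U\prec\operatorname{diag}\big(b/(a_i+b)\big). \tag{8}$$
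If $b\ge\rho a_1$, Theorem III.1(a) gives (8) with $\kappa$ clusters. In general, apply Theorem IV.1(a) with $d_i=b/[(1+1/\kappa)(a_i+b)]$. The factor $1+1/\kappa$ increases $\Delta$ by at most $\sqrt e$.

*Lower bounds.* Let $A$ be the right side of (7). If the symmetric matrix $A-P^T\tilde XP$ is Hurwitz, then $A$ is negative definite on $\ker P$, so (8) holds. In particular $U^T\Pi U\succ0$, which forces $r\ge\kappa$. The other lower bounds follow by choosing $U$ as in Theorems III.1(b) and IV.1(b). ∎

## VI. Examples

*Unstable modes.* Take $\kappa=21$ and $a_i=3b$, with $A$ equal to the right side of (7), $U$ random and $n$ large. An unstructured feedback of rank 21 stabilizes this network. With high probability, a controller (3) needs at least $2^{20}/(2\sqrt{21})>10^5$ clusters, whatever its weights.

*Geometric decay.* Let $\chi_i=e^{1-i}$. An unstructured truncation of $X$ reaches relative loss $O(\epsilon^2)$ with rank about $\ln(1/\epsilon)$. By Theorem IV.2, the worst-case number of clusters for relative loss of order $\epsilon^2$ satisfies $\ln r=(\tfrac12+o(1))\ln^2(1/\epsilon)$.

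The networks in these lower bounds are dense and have couplings of both signs. Special classes, such as consensus networks, may need fewer clusters.

## VII. Conclusion

One cluster per dominant mode is enough for stability when the modes are well separated, at a worst-case cost ratio linear in their number. Near-optimal cost, or stabilization without separation, can require a number of clusters exponential in the number of modes. None of these bounds depends on the network size. An efficient algorithm for Step 3 of Algorithm 1 and the best constant in Theorem III.1 remain open.

## Appendix: Proofs

### A. Proof of Lemma III.2

Work in $\mathbb R^\kappa\oplus\mathbb R^\kappa$. Place $y_j$ in the first block, and $\xi_j$ and $C_j$ in the second. For $0\le l\le N$, define
$$S_l=T^{-1}+\sum_{j\le l}y_j\xi_j^T,\quad L_l=\mu\sum_{j\le l}\xi_j\xi_j^T,\quad Z_l=\begin{bmatrix}0&S_l\\S_l^T&L_l\end{bmatrix},$$
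and let $p_l(M)=\mathbb E\det(M+Z_l)$ for symmetric $M$. Write $\partial_D$ for the derivative in the direction $D$. A vector $v$ used as a subscript stands for $vv^T$.

Expanding the determinant of a rank-two update, and using $\mathbb E\xi_l=0$, gives
$$p_l=(1+\mu\,\partial_{C_l}-\partial_{y_l}\partial_{C_l})\,p_{l-1}. \tag{9}$$
The proof has five steps.

**1) Stability and interlacing.** Call $p$ *stable* if $p(M)\ne0$ for all complex symmetric $M$ with $\operatorname{Im}M\succ0$. The polynomial $p_0$ is stable.

If $p$ is stable and $D\succeq0$, the zeros of $t\mapsto p(M+tD)$ lie in the open lower half-plane. Thus $\partial_Dp/p$ is zero or has negative imaginary part, and $(1+\partial_D)p$ is stable. Now
$$Z_l-Z_{l-1}=\mu(\xi_l+y_l/\mu)(\xi_l+y_l/\mu)^T-y_ly_l^T/\mu ,$$
and determinants are affine along rank-one directions. Averaging over $\xi_l$ is therefore a real translation followed by an operator $1+\partial_D$ with $D\succeq0$. So $p_l$ is stable for *any* independent finitely supported laws, centered or not. In particular, the monic polynomial $p_N(xI)$ is real-rooted.

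We use a standard fact about common interlacings [9], [10]. If all convex combinations of finitely many monic polynomials of the same degree are real-rooted, then one of them has its $\kappa$th largest root at least as large as that of any given combination. Fixing the $\xi_j$ one at a time yields an outcome for which the $\kappa$th largest root of $\det(xI+Z_N)$ is at least that of $p_N(xI)$.

**2) Two consequences of stability.** Let $p$ be one of the $p_l$, and let $M$ be real with $p(M)\ne0$. For $D,D'\succeq0$, put
$$\phi_D=-\partial_D\ln|p|,\qquad \psi_{D,D'}=\partial_{D'}\phi_D .$$
By Hurwitz's theorem, $p(M+\sum_it_iD_i)\neq0$ whenever all $D_i\succeq0$ and all $\operatorname{Im}t_i>0$. Moreover,
$$p(M+tD+s\,vv^T)=p(M+tD)\,[1-s\,\phi_v(M+tD)] .$$
So the real rational function $t\mapsto\phi_v(M+tD)$ has nonnegative imaginary part on the upper half-plane. Its partial fraction expansion gives $\psi_{v,D}\ge0$ and
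$$\phi_v(M+tD)-\phi_v(M)=t\,\psi_{v,D}(M)\sum_i\frac{\pi_i}{1-t/t_i}. \tag{10}$$
Here $(\pi_i)$ is a probability vector, and each $t_i$ is either $\infty$ or a zero of the real-rooted polynomial $p(M+tD)$.

We also claim that, for $C\succeq0$,
$$|\partial_v\psi_{y,C}|\le2\sqrt{\psi_{y,C}\,\psi_{v,y}\,\psi_{v,C}} . \tag{11}$$
By linearity in $C$ and Cauchy–Schwarz, it suffices to treat $C=ww^T$. Consider the multi-affine polynomial
$$p(M+s_1yy^T+s_2ww^T+s_3vv^T)/p(M).$$
Replace $s_1$ by $s_1/(1+\phi_y(M)s_1)$ and multiply by $1+\phi_y(M)s_1$. Do the same for $s_2$ and $s_3$, using $\phi_w(M)$ and $\phi_v(M)$. These substitutions preserve the upper half-plane and remove the linear terms. They do not change the logarithmic derivatives at zero in two or three distinct variables. The result is
$$F=1-\psi_{y,w}s_1s_2-\psi_{v,y}s_1s_3-\psi_{v,w}s_2s_3-(\partial_v\psi_{y,w})s_1s_2s_3 .$$
The argument that gave $\psi\ge0$ applies to $F$ at $(0,0,s_3)$. It shows that, for all real $s_3$,
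$$0\le-\partial_1\partial_2\ln F=\psi_{y,w}+(\partial_v\psi_{y,w})s_3+\psi_{v,y}\psi_{v,w}s_3^2 .$$
The discriminant is therefore nonpositive, which is (11).

**3) The barrier.** Call a block-diagonal $M\succeq0$ *safe* for $p$ if $p(M')\ne0$ for all block-diagonal $M'$ with $0\preceq M'\preceq M$. From now on $v$ lies in one of the two blocks.

We have $\det(Z_l+t\,vv^T)=(-1)^\kappa[(\det S_l)^2-tc]$. Here $c=|L_l^{1/2}\operatorname{adj}(S_l)v|^2$ for $v$ in the first block, and $c=0$ for $v$ in the second. Hence $\phi_v(0)\ge0$ whenever $p(0)\ne0$. Since $\psi\ge0$, a safe $M$ satisfies
$$0\le\phi_v(M')\le\phi_v(M)\quad\text{for block-diagonal }0\preceq M'\preceq M. \tag{12}$$

Put
$$M_0=\tfrac12I,\qquad D_l=6(\beta\,y_ly_l^T+\alpha_lC_l),\qquad M_l=M_{l-1}-D_l .$$
By the hypotheses, $\sum_lD_l\preceq\frac14I$, so $M_l\succeq\frac14I$. We prove by induction that $M_l$ is safe for $p_l$, and that the barrier functions of $p_l$ satisfy
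$$\phi_v(M_l)\le\begin{cases}|Tv|^2,&v\text{ in the first block},\\|T^Tv|^2,&v\text{ in the second block}.\end{cases} \tag{13}$$
For $l=0$, the eigenvalues of $Z_0$ have modulus at least one, so $M_0$ is safe. In the first block,
$$\phi_v(M_0)=v^T\big(2(T^TT)^{-1}-\tfrac12I\big)^{-1}v\le|Tv|^2 .$$
The second block is the same with $T^T$ in place of $T$.

**4) The induction step.** Write $p=p_{l-1}$, and drop the index $l$ from $y,C,\alpha,D$. All functions $\phi,\psi$ below refer to $p$. By (9),
$$p_l=\Theta\,p,\qquad \Theta=1-(\phi_y+\mu)\phi_C+\psi_{y,C}.$$
Between $0$ and $M_{l-1}$, (12) and (13) give $0\le\phi_y+\mu\le\alpha\le2$ and $0\le\phi_C\le\beta$. Thus $\Theta\ge11/12$ there, and $M_l$ is safe for $p_l$.

Next we bound $\psi_{y,C}(M_l)$. Put $s=1/\beta$. By (5), $M_l-sC\succeq0$, so the zeros $t_i$ of $p(M_l+tC)$ avoid $[-s,0]$. Also,
$$\frac1s\ge\phi_C(M_l)-\phi_C(M_l-sC)=\sum_i\frac{s}{t_i(t_i+s)} .$$
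Every term is positive, so every positive zero is at least $s/2$. Consequently $1/(1+s/t_i)\ge1/3$ for all the zeros. Applying (10) with $t=-s$ gives
$$\alpha\ge\phi_y(M_l)-\phi_y(M_l-sC)\ge\tfrac s3\,\psi_{y,C}(M_l).$$
Hence $\psi_{y,C}(M_l)\le3\alpha\beta$. By (11), at $M_l$,
$$-\partial_v\Theta\le\beta\psi_{v,y}+\alpha\psi_{v,C}+2\sqrt{3\alpha\beta\,\psi_{v,y}\psi_{v,C}}\le\frac{1+\sqrt3}6\,\psi_{v,D}.$$
Since $\frac{12}{11}\cdot\frac{1+\sqrt3}6<\frac12$, it follows that $-\partial_v\ln\Theta\le\frac12\psi_{v,D}$ at $M_l$.

Finally, $M_l+tD$ lies between $0$ and $M_{l-1}$ for $|t|\le1$. The zeros of $p(M_l+tD)$ therefore avoid $[-1,1]$, and (10) with $t=1$ gives
$$\phi_v(M_{l-1})-\phi_v(M_l)\ge\tfrac12\psi_{v,D}(M_l).$$
Combining the last two bounds,
$$-\partial_v\ln|p_l|(M_l)=\phi_v(M_l)-\partial_v\ln\Theta(M_l)\le\phi_v(M_{l-1}).$$
This proves (13).

**5) Conclusion.** We have shown that $p_N(\frac14I)\ne0$. The hypotheses persist when every $\xi_j$ is multiplied by the same $\theta\in[0,1]$. So no root of $p_N(xI)$ crosses $1/4$ as $\theta$ varies. At $\theta=0$ the roots are the singular values of $T^{-1}$ and their negatives, and exactly $\kappa$ of them exceed $1/4$. The same therefore holds at $\theta=1$.

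By Step 1, for some outcome $\frac14I+Z_N$ has at least $\kappa$ negative eigenvalues. Its upper left block is $\frac14I$, so its Schur complement $\frac14I+L_N-4S_N^TS_N$ is negative definite. This is the assertion. ∎

### B. Proof of Theorem III.1

(a) Use the notation of Algorithm 1, and put
$$\tau_j=y_j^TOHO^Ty_j=\mu\,y_j^T(\mu I+S_0S_0^T)^{-1}y_j .$$
Below, $j$ ranges over indices outside $\mathcal J$. We have $I-S_0^T(\mu I+S_0S_0^T)^{-1}S_0=H$. Hence replacing the $i$th seed by $j$ multiplies the determinant in Step 1 by $(1+\tau_j/\mu)H_{ii}$ plus a square. Maximality gives $\tau_jH_{ii}\le\mu$ for all $i,j$. With Cauchy–Schwarz and $H^2\preceq H$, we obtain
$$z_{j,i}^2\le\tau_jH_{ii}\le\mu,\qquad |z_j|^2\le\tau_j,\qquad \sum_jz_jz_j^T\preceq H\preceq I. \tag{14}$$

Choose the $i(j)$ independently and uniformly. Put $\zeta_j=\kappa z_{j,i(j)}e_{i(j)}$ and $\xi_j=\zeta_j-z_j$. Then $\mathbb E\xi_j=0$ and $C_j\preceq\kappa\operatorname{diag}_i(z_{j,i}^2)$.

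Let the columns of $W\in\mathbb R^{n\times\kappa}$ be the unnormalized weight vectors of the clusters. Since $\sum_jy_jy_j^T=O(I-\Sigma)O^T$,
$$S:=\frac{U^TW}{\sqrt\mu}=O\,\varphi(\Sigma/\mu)+\sum_jy_j\xi_j^T,\qquad \varphi(t)=\sqrt t+\frac{1-\mu t}{1+t}.$$
The spectrum of $\Sigma/\mu$ lies in $[0,1/\mu]$. On this interval $\varphi\ge\sqrt t$. Also $\varphi\ge1$, because $1+t\ge(1+\mu)\sqrt t$. Hence $\varphi^2\ge(1+t)/2$, and $T=\varphi(\Sigma/\mu)^{-1}O^T$ satisfies
$$\bar\sigma(T)\le1,\qquad TT^T\preceq2H,\qquad |Ty_j|^2\le2\tau_j .$$
Together with (14), these give
$$4\bar\sigma(C_j)\le4\kappa\mu,\qquad \operatorname{tr}(T^TC_jT)\le2\kappa\,\tau_j\max_iH_{ii}\le2\kappa\mu,$$
$$\sum_j\alpha_jC_j\preceq\kappa\,(2\max_j\tau_j+\mu)\operatorname{diag}(H_{ii})\preceq3\kappa\mu I .$$
Since $4\kappa\mu=1/24$, Lemma III.2 applies. For the outcome that it provides,
$$W^TW=I+\mu\sum_j\zeta_j\zeta_j^T\preceq(1+2\mu)I+2\mu\sum_j\xi_j\xi_j^T\preceq17\,S^TS .$$
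The matrix $W^TW$ is diagonal, so $P=(W^TW)^{-1/2}W^T$ is a clustering projection. It satisfies $PUU^TP^T\succeq(\mu/17)I=I/\rho$, and $PU$ is square.

(b) Two nodes share a cluster, so $\ker P$ contains a unit vector $v$ with at most two nonzero entries. Then
$$\underline\lambda(U^T\Pi U)\le1-|U^Tv|^2=\frac{(\mathbf 1^Tv)^2}{\kappa+1}\le\frac2{\kappa+1}.\qquad∎$$

### C. Proof of Theorem IV.1

Call $\hat U\in\mathbb R^{n\times\kappa}$ an *$r$-line code* if its rows lie on at most $r$ lines through the origin. The matrix $\Pi U$ is such a code. Conversely, grouping the rows of a code by line gives a clustering with at most $r$ clusters and $\Pi\hat U=\hat U$. For that clustering,
$$U^T(I-\Pi)U\preceq(U-\hat U)^T(U-\hat U).$$
Steps 1–3 prove (a), and Step 4 proves (b).

**1) A probability bound.** Let $\nu$ be a nondegenerate Gaussian law, and let $F$ be the squared distance to a point in a positive definite metric. Let $\nu'$ have relative entropy at most $\eta$ with respect to $\nu$. We claim that
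$$\nu\{F\le\mathbb E_{\nu'}F\}\ge\frac{e^{-\eta-1}}{2\eta+2}. \tag{15}$$
By Prékopa's theorem on marginals of log-concave functions [15], $\Lambda(t)=-\ln\nu\{F\le t\}$ is convex. Under $\nu$, the variable $\Lambda(F)$ is exponential with mean one.

Put $s=\mathbb E_{\nu'}\Lambda(F)$. The variational formula for relative entropy gives $\theta s\le\eta-\ln(1-\theta)$ for $0<\theta<1$. Taking $\theta=1/2$ gives $s\le2\eta+2$. If $s>1$, taking $\theta=1-1/s$ gives $s\le\eta+1+\ln(2\eta+2)$, and this bound is trivial if $s\le1$. Jensen's inequality gives $\Lambda(\mathbb E_{\nu'}F)\le s$, which proves (15).

**2) A weighted error bound.** Fix $\omega_1,\dots,\omega_\kappa>0$. We construct a code with $r_0=O(\kappa^2\ell^3\Delta)$ lines whose columns satisfy
$$\sum_i\omega_i|U_i-\hat U_i|^2\le\sum_i\omega_id_i. \tag{16}$$
Put $c=1+1/\kappa$. For $i\ge2$ put $\delta_i=d_i/c^3$, and let $\Gamma=\operatorname{diag}(1-\delta_i)$. Zero rows of $U$ are coded exactly. Write each other row as $(\gamma_j,y_j')$ with $\gamma_j$ scalar, and define $t_j>0$ by
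$$t_j^2=\frac{y_j'^T\Gamma y_j'}{\operatorname{tr}\Gamma}+\frac{\gamma_j^2}\kappa,\qquad\text{so that}\quad \sum_jt_j^2=c .$$

*The first coordinate.* If $\gamma_j^2\le d_1t_j^2/2$, set $w_j=t_j$ and $l_j=0$. Otherwise choose $w_j$ with the sign of $\gamma_j$ and with $t_j^2\le w_j^2\le c\,t_j^2$, such that $l_j:=\gamma_j/w_j$ is an integer power of $\sqrt c$. In this case $d_1/3\le l_j^2\le\kappa$.

Thus $l_j$ takes $O(\kappa\ell)$ values, and $\sum_jw_j^2\le c^2$. Coding $\gamma_j$ by $w_jl_j$ has total squared error at most $cd_1/2\le d_1$.

*The other coordinates.* Put $x_j=y_j'/w_j$, so that $x_j^T\Gamma x_j\le\operatorname{tr}\Gamma$. Let
$$\nu=\mathcal N(0,\Gamma),\qquad \nu_j=\mathcal N(\Gamma x_j,\Gamma(I-\Gamma)).$$
The relative entropy of $\nu_j$ with respect to $\nu$ is
$$\tfrac12\big(x_j^T\Gamma x_j-\operatorname{tr}\Gamma\big)-\tfrac12\sum_{i\ge2}\ln\delta_i\ \le\ \eta:=\ln\Delta+\tfrac32 .$$
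For $F_j(q)=\sum_{i\ge2}\omega_i(x_{j,i}-q_i)^2$, we have
$$f_j:=\mathbb E_{\nu_j}F_j=\sum_{i\ge2}\omega_i\big[\delta_i^2x_{j,i}^2+\delta_i(1-\delta_i)\big].$$

Draw $\lceil(2\eta+2)e^{\eta+1}\ln(\kappa/\delta_2)\rceil=O(\kappa\ell^2\Delta)$ independent points from $\nu$. By (15), for each $j$ one of them has $F_j\le f_j$, except with probability at most $\delta_2/\kappa$. Let $q_j$ be such a point, or zero if there is none. Code row $j$ by $w_j(l_j,q_j)$. This uses at most $r_0$ lines.

Since $\sum_jw_j^2x_{j,i}^2=1$, the expected weighted error in the coordinates $i\ge2$ is at most
$$\sum_{i\ge2}\omega_i\big[\delta_i^2+c^2\delta_i(1-\delta_i)+\delta_2/\kappa\big]\le c^3\sum_{i\ge2}\omega_i\delta_i=\sum_{i\ge2}\omega_id_i .$$
Some draw therefore satisfies (16).

**3) From weighted errors to the semidefinite order.** Let $\mathcal E$ be the compact set of matrices $U^T(I-\Pi)U$ over clusterings with at most $r_0$ clusters. Suppose that its convex hull contains no matrix $\preceq D$. Strict separation then gives $\Omega\succeq0$ with $\operatorname{tr}(\Omega E)>\operatorname{tr}(\Omega D)$ for all $E\in\mathcal E$. By compactness we may take $\Omega\succ0$.

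Write $\Omega=O\operatorname{diag}(\omega_i)O^T$ with $\omega_1\ge\dots\ge\omega_\kappa$. Applying (16) to the frame $UO$ gives an $E\in\mathcal E$ with
$$\operatorname{tr}(\Omega E)\le\sum_i\omega_id_i\le\operatorname{tr}(\Omega D).$$
The last inequality holds because the two spectra are oppositely ordered. This is a contradiction.

By Carathéodory's theorem, some convex combination $E_0\preceq D$ involves at most $\kappa(\kappa+1)/2+1\le\kappa^2$ clusterings. Let $e_{j,k}$ be the error in row $j$ under the $k$th of them. The linear system
$$\pi_{j,k}\ge0,\qquad \sum_k\pi_{j,k}=1,\qquad \sum_{j,k}\pi_{j,k}\,e_{j,k}e_{j,k}^T=E_0$$
is feasible. A basic solution has at most $n+\kappa^2$ positive entries, so at most $\kappa^2$ rows use more than one clustering. Code those rows exactly, each on its own line. Code every other row as in the single clustering that it uses. The resulting code has at most $\kappa^2(r_0+1)$ lines and error matrix $\preceq E_0\preceq D$.

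**4) The lower bound.** Realize $U$ as $Y(Y^TY)^{-1/2}$, where $Y$ has independent standard Gaussian entries. By the law of large numbers, the empirical law of the rows of $\sqrt n\,U$ converges almost surely, in quadratic Wasserstein distance, to the law of $\zeta\sim\mathcal N(0,I_\kappa)$.

Consider a clustering as in (b). The rows of $\Pi U$ lie on $r$ lines. Let $F_k(x)=x^TT_kx$ be the squared distance to the $k$th line in the metric $D^{-1}$, and put $F=\min_kF_k$. The empirical mean of $F$ is at most $\kappa$. Since $\sqrt F$ is $d_1^{-1/2}$-Lipschitz, $\mathbb EF(\zeta)\le\kappa+o(1)$, uniformly over all such clusterings.

Each $T_k\succeq0$ is a rank-one perturbation of $D^{-1}$. By interlacing, its $\kappa-1$ largest eigenvalues are at least $1/d_2,\dots,1/d_\kappa$. Jensen's inequality now gives
$$e^{-1/2-o(1)}\le\mathbb E\exp\Big(\frac{\kappa-1}{2\kappa}|\zeta|^2-\frac12F(\zeta)\Big)\le\sum_{k=1}^r\det(I/\kappa+T_k)^{-1/2}\le\frac{r\sqrt\kappa}\Delta .$$
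Since $e^{-1/2}>1/2$, part (b) follows. ∎
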